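\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Mat}{\mathbb M}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{Classical communication over symmetric quantum channels:\\ when can entanglement help?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which symmetries prevent entangled codewords from raising the classical rate of a quantum channel? Wu showed that covariance under all diagonal unitaries suffices when they act identically on input and output, and asked about other symmetries, in particular time translations. We prove an entropy inequality whose applications need no assumption on how the symmetry acts on the output. It has two consequences in every finite dimension. First, an arbitrary channel becomes strongly additive if it is preceded by a Haar-random unitary known to the receiver and its output is erased with probability at least $4/5$. The same holds if, with that probability, the receiver instead gets the input intact and is told so. Second, suppose that a channel is covariant under a nondegenerate input Hamiltonian in which each energy gap occurs at most $g$ times. Then entanglement gains at most $\log_2(1+g)$ bits per use, hence at most one bit for a generic Hamiltonian. In the other direction, we construct covariant channels on equally spaced levels with arbitrarily large gain, which answers Wu's question on time translations negatively. We also prove strong additivity for all transpose depolarizing channels in dimension at least five.
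\end{abstract}

\tableofcontents

\section{Introduction}

How much must one know about a noise process to be sure that entangled codewords are of little use against it? We show that a symmetry of its input can be enough.

With product codewords, the best rate of classical communication over a channel $\A$ is the Holevo information, and with arbitrary codewords it is the classical capacity \cite{Holevo,SW}:
\begin{equation}\label{eq:cap}
\chi(\A)=\sup_{\{p_x,\rho_x\}}\Big[S\Big(\sum_xp_x\A(\rho_x)\Big)-\sum_xp_xS(\A(\rho_x))\Big],
\qquad \mathcal C(\A)=\lim_{n\to\infty}\frac{\chi(\A^{\otimes n})}n .
\end{equation}
Hastings showed that the two can differ \cite{Hastings}. It is now known that five qubits suffice \cite{Fang,CLW}, and that $\chi(\A)$ can be arbitrarily small while $\chi(\A\otimes\A)$ is arbitrarily large \cite{Wang}.

On the positive side, Wu \cite{Wu}, building on \cite{Tang,OpenAI}, proved additivity with every partner for the channels on $\Mat_d$ that commute with all diagonal unitaries. The same conclusion is known for channels with a qubit output \cite{AF} or a qubit input \cite{ZW}, and for channels within $2^{-O(d)}$ of a noiseless one \cite{ZF}. Wu's proof rests on a normal form, which is available because the symmetry acts in the same way on input and output. He asked whether other kinds of covariance force additivity, and singled out covariance under $e^{itH}$.

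In this work we replace the normal form by a \emph{fourth-moment entropy inequality} (Theorem~\ref{thm:main}). Our results are as follows.
\begin{itemize}
\item Let $\N$ be \emph{any} channel on $\Mat_d$. Rotate its input by a Haar-random unitary known to the receiver, and let the output survive erasure with probability $\eta\le1/5$. The resulting channel is strongly additive, with capacity
\[
\eta\Big[S(\N(I/d))-\int S(\N(\varphi))\,d\varphi\Big]
\]
(Theorem~\ref{thm:frame}). The threshold depends on neither $\N$ nor $d$. Without the rotation, no positive threshold works for all channels.
\item If $\A$ is covariant under a nondegenerate input Hamiltonian in which each gap occurs at most $g$ times, then $\mathcal C(\A)\le\chi(\A)+\log(1+g)$ (Theorem~\ref{thm:gap}).
\item For equally spaced levels, $\mathcal C(\A)-\chi(\A)$ is unbounded over covariant channels as the number of levels grows (Theorem~\ref{thm:ladder}).
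\item Every transpose depolarizing channel with $d\ge5$ is strongly additive (Theorem~\ref{thm:transpose}). Over the full parameter range, the earlier results concerned two copies \cite{FHMV,DHS}.
\end{itemize}
We do not decide exact additivity for $\eta>1/5$ in the first statement, or for $g=1$ in the second.

The closest precedent for the first two results that we know of is due to Smith and Smolin \cite{SS}. They bounded the capacity of one channel with revealed random unitaries by computing its average output purity. Purity can determine capacity when the optimal outputs have flat spectra \cite{WE}, but in general it loses an unbounded amount. We avoid this loss by computing the purity of an analytic deformation of the output. Deriving entropy inequalities from complex interpolation goes back to \cite{Beigi,SBT}. The fourth moments are those of the noncommutative Khintchine inequalities \cite{LPP,Har}.

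\section{An entropic criterion with a defect}

All quantum systems are finite dimensional and logarithms are natural. For a unit vector $\psi$, we also write $\psi$ for its density matrix. A channel $\A$ is \emph{strongly additive} if $\chi(\A\otimes\M)=\chi(\A)+\chi(\M)$ for all channels $\M$.

All optimal ensembles for $\chi(\A)$ have the same average output $\sigma_\A$, and $D(\A(\rho)\|\sigma_\A)\le\chi(\A)$ for every state $\rho$ \cite{SWopt,HS}. The following is \cite[Proposition~2.2]{Wu} with an error term.

\begin{lemma}\label{lem:criterion}
Let $\A$ and $\M$ have inputs $A$ and $A'$. Suppose that every pure state $\psi_{AA'}$, with marginals $\rho_A,\rho_{A'}$, admits ensembles $\{p_\ell,\xi_\ell\}$ and $\{q_k,\tau_k\}$ such that
\begin{gather*}
\sum_\ell p_\ell\Tr\A(\xi_\ell)\log\sigma_\A=\Tr\A(\rho_A)\log\sigma_\A,\qquad \sum_kq_k\tau_k=\rho_{A'},\\
S((\A\otimes\M)(\psi))\ge\sum_\ell p_\ell S(\A(\xi_\ell))+\sum_kq_kS(\M(\tau_k))-\delta .
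\end{gather*}
Then $\chi(\A\otimes\M)\le\chi(\A)+\chi(\M)+\delta$.
\end{lemma}

\begin{proof}
The hypotheses give
\[
D\big((\A\otimes\M)(\psi)\,\|\,\sigma_\A\otimes\sigma_\M\big)
\le\sum_\ell p_\ell D(\A(\xi_\ell)\|\sigma_\A)+\sum_kq_kD(\M(\tau_k)\|\sigma_\M)+\delta .
\]
The right side is at most $\chi(\A)+\chi(\M)+\delta$. The maximum of the left side over $\psi$ is at least $\chi(\A\otimes\M)$.
\end{proof}

We describe channels by matrices. A Stinespring isometry of $\N$ is a linear map $\varphi\mapsto K(\varphi)$ into rectangular matrices, isometric for $\langle X,Y\rangle=\Tr X^*Y$, with
\[
\N(\ket\varphi\bra{\varphi'})=K(\varphi)K(\varphi')^* .
\]
For the partner $\M$ we denote this map by $Z$. Put $S(P)=-\Tr P\log P$ for every $P\ge0$, and $S[Y]=S(YY^*)$. The output entropy of $\N\otimes\M$ on $\sum_j\varphi_j\otimes f_j$ is then $S[\sum_jK(\varphi_j)\otimes Z(f_j)]$.

\section{A fourth-moment entropy inequality}

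Below, $\|\cdot\|_p$ is the Schatten norm and $\E$ is expectation over a probability space.

\begin{theorem}[Fourth-moment entropy inequality]\label{thm:main}
Let $X(z)$ be a random matrix of fixed size that is analytic and uniformly bounded on $\frac14<\operatorname{Re}z<2$. Suppose that $\E\|X(1)\|_2^2=1$ and that, for all real $y$,
\[
\E\|X(1+iy)\|_2^2\le1,\qquad \E\|X(\tfrac12+iy)\|_4^4\le M .
\]
Then
\begin{equation}\label{eq:main}
\E\,S[X(1)]\ \ge\ -2\operatorname{Re}\E\langle X(1),X'(1)\rangle-\log M .
\end{equation}
\end{theorem}

\begin{proof}
The norms $(\E\|\cdot\|_p^p)^{1/p}$ form a complex interpolation scale \cite{PX}. For $\frac12<s<1$, the three-lines inequality with $p=2/s$ and parameter $2(1-s)$ gives
\[
\E\Tr\big(X(s)X(s)^*\big)^{1/s}\le M^{(1-s)/s}.
\]
Subtract $1$, divide by $1-s$, and let $s\uparrow1$. The right side tends to $\log M$. On bounded subsets of $[0,\infty)$, the quotient $(x^{1/s}-x)/(1-s)$ tends uniformly to $x\log x$. Hence the left side tends to $-\E S[X(1)]-\frac{d}{ds}\E\|X(s)\|_2^2\big|_{s=1}$, which proves \eqref{eq:main}.
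\end{proof}

The work lies in choosing $X(z)$. Let $Y=u|Y|$ be the polar decomposition of a matrix with $\|Y\|_2=1$, and set $Y^{[z]}=u|Y|^z$ for $\operatorname{Re}z>0$. We shall use
\begin{equation}\label{eq:power}
\begin{gathered}
Y^{[z]}(Y^{[z]})^*=|Y^*|^{2\operatorname{Re}z},\qquad (Y^{[z]})^*Y^{[z]}=|Y|^{2\operatorname{Re}z},\\
2\langle Y,\partial_zY^{[z]}|_{z=1}\rangle=-S[Y],\qquad (e^{i\theta}Y)^{[z]}=e^{i\theta}Y^{[z]} .
\end{gathered}
\end{equation}
For two such matrices, define the output and environment overlaps
\[
a(Y_1,Y_2)=\Tr|Y_1^*||Y_2^*|,\qquad b(Y_1,Y_2)=\Tr|Y_1||Y_2| .
\]
Both lie in $[0,1]$.

\section{Strong additivity for lossy channels in a random frame}

A \emph{channel with side information} is a random channel, drawn independently at each use and revealed only to the receiver. Its Holevo information is given by \eqref{eq:cap} with the bracket replaced by its expectation, and $\mathcal C$ is again the regularization. When there are finitely many outcomes, this is an ordinary channel with a classical flag in its output.

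Fix any channel $\N$ on $\Mat_d$ with $d\ge2$. Let $U$ be Haar distributed, and put
\[
\N_U(\rho)=\N(U\rho U^*),\qquad s_\N=\int S(\N(\varphi))\,d\varphi,\qquad c_\N=S(\N(I/d))-s_\N ,
\]
where $\varphi$ is a uniformly random unit vector. Let $\mathcal L_\eta$ apply $\N_U$ with probability $\eta$ and erase the input otherwise. Let $\mathcal H_\eta$ apply $\N_U$ with probability $\eta$ and the identity otherwise. In both cases the receiver learns $U$ and the branch.

\begin{theorem}\label{thm:frame}
For every $\N$ and every $0\le\eta\le1/5$, the channels $\mathcal L_\eta$ and $\mathcal H_\eta$ are strongly additive, also against partners with side information. Moreover,
\[
\mathcal C(\mathcal L_\eta)=\chi(\mathcal L_\eta)=\eta c_\N,\qquad
\mathcal C(\mathcal H_\eta)=\chi(\mathcal H_\eta)=\eta c_\N+(1-\eta)\log d .
\]
\end{theorem}

Suppose that $\N$ is already covariant, in the sense that $\N_U=V_U\N(\cdot)V_U^*$ for some unitaries $V_U$. Then $U$ changes no entropy, so the theorem applies to the ordinary channels $\eta\N\oplus(1-\eta)\Tr$ and $\eta\N\oplus(1-\eta)\,\mathrm{id}$.

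Loss alone does not suffice. Erasing the output of a channel $\mathcal T$ with probability $1-\eta$ gives Holevo information $\eta\chi(\mathcal T)$ for one use and at least $\eta^2\chi(\mathcal T\otimes\mathcal T)$ for two. For each $\eta>0$, a suitable channel from \cite{Wang} therefore remains superadditive.

Theorem~\ref{thm:main} will reduce the proof to estimates on pairs of inputs, which we establish first. For a state $\omega$ with eigenvalues $\omega_\alpha$ and a matrix $V$ on its support, we use the norm of the symmetric logarithmic derivative \cite{BC}:
\begin{equation}\label{eq:sld}
\|V\|_\omega^2=\sum_{\alpha,\beta}\frac{2|V_{\alpha\beta}|^2}{\omega_\alpha+\omega_\beta}
=\max_{W}\frac{|\Tr W^*V|^2}{\frac12\Tr\omega(WW^*+W^*W)} .
\end{equation}
The second equality is the Cauchy--Schwarz inequality. For Hermitian $V$, the maximum is attained at a Hermitian $W$.

\begin{lemma}\label{lem:pair}
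Let $Y_1,Y_2$ be orthonormal matrices with overlaps $a,b$. Define Hermitian matrices by
\[
\omega=\tfrac12(Y_1Y_1^*+Y_2Y_2^*),\qquad V_z=\tfrac12(Y_1Y_1^*-Y_2Y_2^*),\qquad V_x+iV_y=Y_1Y_2^* .
\]
Then
\begin{align}
b^2&\le\|V_x\|_\omega^2+\|V_y\|_\omega^2,\label{eq:p1}\\
\|V_z\|_\omega^2&\le1-a^2,\label{eq:p2}\\
\tfrac14b^2&\le S(\omega)-\tfrac14\sum_{\zeta^4=1}S\big[(Y_1+\zeta Y_2)/\sqrt2\big].\label{eq:p3}
\end{align}
\end{lemma}

\begin{proof}
Write $Y_j=u_j|Y_j|$. The contraction $W=u_1u_2^*$ satisfies $\Tr W^*Y_1Y_2^*=b$, so $b\le\|Y_1Y_2^*\|_\omega$. The inner product underlying \eqref{eq:sld} is real on Hermitian matrices, and \eqref{eq:p1} follows.

For \eqref{eq:p2}, put $P=(|Y_1^*|+|Y_2^*|)/2$ and $Q=(|Y_1^*|-|Y_2^*|)/2$. Then
\[
\omega=P^2+Q^2,\qquad V_z=PQ+QP,\qquad \|P\|_2^2=\tfrac{1+a}2,\qquad\|Q\|_2^2=\tfrac{1-a}2 .
\]
For Hermitian $W$, the number $|\Tr WV_z|$ is bounded both by $2\|WP\|_2\|Q\|_2$ and by $2\|QW\|_2\|P\|_2$. Average the squares of these bounds with weights $\|P\|_2^2$ and $\|Q\|_2^2$. This gives $|\Tr WV_z|^2\le(1-a^2)\Tr\omega W^2$.

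The four states in \eqref{eq:p3} are $\omega\pm V_x$ and $\omega\pm V_y$. Let $V$ be $V_x$ or $V_y$, and measure in an eigenbasis of the optimal $W$ in \eqref{eq:sld}. Let $w_i,v_i$ be the diagonal entries of $\omega,V$ in this basis. Holevo's bound and the inequality $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ give
\[
S(\omega)-\tfrac12S(\omega+V)-\tfrac12S(\omega-V)\ge\sum_i\frac{v_i^2}{2w_i}
\ge\frac{(\Tr WV)^2}{2\Tr\omega W^2}=\tfrac12\|V\|_\omega^2 .
\]
Now average over the two choices of $V$ and use \eqref{eq:p1}.
\end{proof}

\begin{lemma}\label{lem:ellipse}
Let $(\varphi_1,\varphi_2)$ be a Haar-random orthonormal pair. Let $\bar a,\bar b$ be the expected overlaps of $K(\varphi_1)$ and $K(\varphi_2)$. Then $\bar a^2+\bar b^2/2\le1$.
\end{lemma}

\begin{proof}
The pairs $(\varphi_1\pm\varphi_2)/\sqrt2$ and $(\varphi_1\pm i\varphi_2)/\sqrt2$ have the same law as $(\varphi_1,\varphi_2)$. They produce the same $\omega$, and their matrices $V_z$ are the original $V_x$ and $V_y$. The three squared norms in Lemma~\ref{lem:pair} therefore have equal expectations. By \eqref{eq:p1}, \eqref{eq:p2} and Jensen's inequality,
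\[
\bar b^2\le2\E\|V_z\|_\omega^2\le2(1-\bar a^2).\qedhere
\]
\end{proof}

Let $\psi=\sum_j\sqrt{\lambda_j}\,e_j\otimes f_j$ be a Schmidt decomposition. We attach to it two ensembles with average $\rho_{A'}$.
\begin{itemize}
\item The first is $\{\lambda_j,f_j\}$.
\item For the second, draw $j$ and $k$ independently from $\lambda$. Take $f_j$ if $j=k$. Otherwise take $(f_j+\zeta f_k)/\sqrt2$, where $\zeta$ is a uniform fourth root of unity.
\end{itemize}
Neither ensemble depends on $\M$. Let $T_0$ and $T_1$ be their respective mean output entropies under $\M$.

\begin{proposition}\label{prop:frame}
For all $\N,\M,\psi$, and for both $T=S(\M(\rho_{A'}))$ and $T=S((\mathrm{id}\otimes\M)(\psi))$, we have $T\ge T_0$ and
\begin{equation}\label{eq:five}
\E\,S((\N_U\otimes\M)(\psi))+4T\ \ge\ s_\N+T_0+4T_1 .
\end{equation}
\end{proposition}

\begin{proof}
Replacing $\N$ and $\M$ by complementary channels exchanges the two values of $T$ and preserves every other term. So let $T=S(\M(\rho_{A'}))$. Concavity gives $T\ge T_0$.

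Put $Z_j=Z(f_j)$, write $a_{jk},b_{jk}$ for the overlaps of $Z_j$ and $Z_k$, and define
\[
X(z)=\sum_jX_j,\qquad X_j=\sqrt{\lambda_j}\,K(Ue_j)^{[z]}\otimes Z_j^{[z]} .
\]
By Haar invariance and \eqref{eq:power}, multiplying the $X_j$ by independent uniform phases does not change their joint law. Thus $\E\|X(z)\|_2^2=\sum_j\E\|X_j\|_2^2$. This equals $1$ on $\operatorname{Re}z=1$, and its derivative along the real axis at $1$ is $-s_\N-T_0$. On $\operatorname{Re}z=\frac12$, only paired indices survive in the fourth moment:
\begin{align*}
\E\|X(z)\|_4^4&=\sum_{j,k}\E\Tr X_jX_j^*X_kX_k^*+\sum_{j\ne k}\E\Tr X_j^*X_jX_k^*X_k\\
&=1+\sum_{j\ne k}\lambda_j\lambda_k\big(\bar a\,a_{jk}+\bar b\,b_{jk}-1\big).
\end{align*}
Lemma~\ref{lem:ellipse} and the Cauchy--Schwarz inequality give
\[
\bar a\,a_{jk}+\bar b\,b_{jk}\le\big(a_{jk}^2+2b_{jk}^2\big)^{1/2}\le1+b_{jk}^2 .
\]
By Theorem~\ref{thm:main} and $\log(1+x)\le x$,
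\begin{equation}\label{eq:loss}
\E\,S((\N_U\otimes\M)(\psi))\ge s_\N+T_0-\sum_{j\ne k}\lambda_j\lambda_kb_{jk}^2 .
\end{equation}
Finally, concavity gives $T\ge\sum_{j,k}\lambda_j\lambda_kS\big(\frac12Z_jZ_j^*+\frac12Z_kZ_k^*\big)$. Applying \eqref{eq:p3} to each term with $j\ne k$ yields
\[
T-T_1\ge\tfrac14\sum_{j\ne k}\lambda_j\lambda_kb_{jk}^2 .
\]
Together with \eqref{eq:loss}, this proves \eqref{eq:five}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frame}]
Let $\mathcal R$ be $\mathcal L_\eta$ or $\mathcal H_\eta$, let $c$ be its claimed capacity, and let $T$ be the corresponding quantity in Proposition~\ref{prop:frame}. Add $\eta$ times \eqref{eq:five} to $1-5\eta$ times the inequality $T\ge T_0$. This bounds the expected output entropy of $\mathcal R\otimes\M$ on $\psi$:
\[
\eta\,\E S((\N_U\otimes\M)(\psi))+(1-\eta)T\ \ge\ \eta s_\N+(1-4\eta)T_0+4\eta T_1 .
\]
The last two terms are the mean output entropy under $\M$ of one ensemble with average $\rho_{A'}$.

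Now take an ensemble of pure inputs with average $\bar\rho$; pure inputs suffice in \eqref{eq:cap}. By subadditivity and concavity, the expected entropy of its average output is at most $c+\eta s_\N+S(\M(\bar\rho_{A'}))$. Its Holevo quantity is therefore at most $c$ plus the Holevo quantity under $\M$ of an ensemble on $A'$. That ensemble does not depend on $\M$, so we may average over any side information of $\M$. Hence
\[
\chi(\mathcal R\otimes\M)\le c+\chi(\M).
\]
A uniformly chosen basis state attains $c$ for $\mathcal R$, and product ensembles give the reverse inequality. Taking $\M$ trivial shows $\chi(\mathcal R)=c$. Taking $\M=\mathcal R^{\otimes(n-1)}$ and using induction shows $\mathcal C(\mathcal R)=c$.
\end{proof}

\section{Bounded advantage under time-translation symmetry}

Let $H=\sum_iE_i\ket i\bra i$ have distinct eigenvalues, and let $U_t=e^{itH}$. Its \emph{gap degeneracy}, a parameter familiar from the theory of equilibration \cite{SF}, is
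\[
g=\max_{\nu\ne0}\#\{(i,j):E_i-E_j=\nu\} .
\]
A generic Hamiltonian has $g=1$. We call $\A$ \emph{$H$-covariant} if for each $t$ there is a unitary $V_t$ on the output with $\A(U_t\rho U_t^*)=V_t\A(\rho)V_t^*$ for all $\rho$. The output dimension and the $V_t$ are arbitrary.

\begin{theorem}\label{thm:gap}
Let $H$ be nondegenerate with gap degeneracy $g$, and let $\A$ be $H$-covariant. Then for every channel $\M$,
\[
\chi(\A\otimes\M)\le\chi(\A)+\chi(\M)+\log(1+g).
\]
Consequently $\mathcal C(\A)\le\chi(\A)+\log(1+g)$.
\end{theorem}

In particular, the advantage is at most one bit for every channel that is covariant under all diagonal unitaries of its input, whatever their action on the output.

\begin{proof}
Write $\psi=\sum_i\sqrt{r_i}\ket i\otimes v_i$ with unit vectors $v_i$. Put $\psi_r=\sum_i\sqrt{r_i}\ket i$ and $Z_i=Z(v_i)$. We claim that
\begin{equation}\label{eq:gap}
S((\A\otimes\M)(\psi))\ge S(\A(\psi_r))+\sum_ir_iS(\M(v_i))-\log(1+g).
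\end{equation}

Choose a finitely supported random time $t$ with $\E e^{i\nu t}=0$ for every nonzero $\nu$ of the form $E_i-E_j+E_k-E_l$. A sum of independent variables uniform on $\{0,\pi/\nu\}$, one for each such $\nu$, will do. Let $K$ be the Stinespring map of $\A$, and define
\[
K_t=K(U_t\psi_r),\qquad F_j(z)=\E\,e^{-iE_jt}K_t^{[z]},\qquad
Y_j=F_j(z)\otimes Z_j^{[z]},\qquad X(z)=\sum_je^{iE_jt}Y_j .
\]
Then $F_j(1)=\sqrt{r_j}K(\ket j)$. By covariance, $S[X(1)]$ is the left side of \eqref{eq:gap} and $S[K_t]=S(\A(\psi_r))$ for every $t$.

The functions $e^{iE_jt}$ are orthonormal, so Bessel's inequality gives the matrix inequalities
\begin{equation}\label{eq:bessel}
\sum_jF_jF_j^*\le\E|K_t^*|^{2\operatorname{Re}z},\qquad \sum_jF_j^*F_j\le\E|K_t|^{2\operatorname{Re}z}.
\end{equation}
On $\operatorname{Re}z=1$ it follows that $\E\|X(z)\|_2^2=\sum_j\|F_j\|_2^2\le1$, with equality at $z=1$.

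On $\operatorname{Re}z=\frac12$, both sums in \eqref{eq:bessel} have Hilbert--Schmidt norm at most one. Grouping the terms of $XX^*$ by frequency, we obtain
\begin{align}
\E\|X(z)\|_4^4&=\Big\|\sum_jY_jY_j^*\Big\|_2^2+\sum_{\nu\ne0}\Big\|\sum_{E_j-E_k=\nu}Y_jY_k^*\Big\|_2^2\notag\\
&\le\sum_{j,k}\Tr Y_jY_j^*Y_kY_k^*+g\sum_{j,k}\Tr Y_j^*Y_jY_k^*Y_k\label{eq:g1}\\
&\le\Big\|\sum_jF_jF_j^*\Big\|_2^2+g\Big\|\sum_jF_j^*F_j\Big\|_2^2\le1+g.\label{eq:g2}
\end{align}
Here \eqref{eq:g1} holds because each inner sum has at most $g$ terms. For \eqref{eq:g2}, each trace is a nonnegative trace in the $F$'s multiplied by $a(Z_j,Z_k)\le1$ or $b(Z_j,Z_k)\le1$.

Since $K_t=\sum_je^{iE_jt}F_j(1)$, we have $\sum_j\langle F_j(1),F_j'(1)\rangle=\E\langle K_t,\partial_zK_t^{[z]}|_{z=1}\rangle$. By \eqref{eq:power},
\[
-2\operatorname{Re}\E\langle X(1),X'(1)\rangle=S(\A(\psi_r))+\sum_jr_jS[Z_j].
\]
Theorem~\ref{thm:main} now gives \eqref{eq:gap}.

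Time translation maps optimal ensembles to optimal ensembles, so $V_t\sigma_\A V_t^*=\sigma_\A$. The functional $\rho\mapsto\Tr\A(\rho)\log\sigma_\A$ is thus invariant under $U_t$. As $H$ is nondegenerate, it depends only on the diagonal of $\rho$, and so it agrees on $\rho_A$ and $\psi_r$. Also, $\{r_i,v_i\}$ has average $\rho_{A'}$. Lemma~\ref{lem:criterion} gives the first assertion, and induction on the number of uses gives the second.
\end{proof}

\section{Unbounded advantage for equally spaced levels}

The dependence on $g$ in Theorem~\ref{thm:gap} cannot be removed, even if input and output carry the same Hamiltonian.

\begin{theorem}\label{thm:ladder}
For every $\Delta>0$ there are $d$ and a channel $\A:\Mat_d\to\Mat_d$ such that, for $H=\operatorname{diag}(0,1,\dots,d-1)$ and all $t,\rho$,
\[
\A(U_t\rho U_t^*)=U_t\A(\rho)U_t^*,\qquad\text{and}\qquad \tfrac12\chi(\A\otimes\A)\ge\chi(\A)+\Delta .
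\]
\end{theorem}

As in \cite{HW,Hastings}, we test two copies on a maximally entangled state. Covariance excludes the generic unitaries of \cite{Hastings} and the generic permutations of \cite{LW}, since we need Kraus operators that change the energy by a fixed amount. We use shifts with random signs.

\begin{lemma}\label{lem:shifts}
For every $0<\epsilon<1$ there are integers $k,D$ and $0=n_0<n_1<\dots<n_k\le\epsilon D$, and isometries
\[
P_a:\C^D\to\C^{2D},\qquad P_a\ket x=s_{a,x}\ket{x+n_a}\quad(0\le x<D),
\]
with the following properties. The signs $s_{a,x}=\pm1$ satisfy $s_{0,x}=1$, and $s_{a,x}=s_{a,D-1-n_a-x}$ for $0\le x<D-n_a$. With $\pi_0=\frac12$ and $\pi_a=\frac1{2k}$ for $a\ge1$, all vectors $u,v$ satisfy
\begin{equation}\label{eq:shifts}
\sum_{a\ne b}\sqrt{\pi_a\pi_b}\,|\langle P_au,P_bv\rangle|^2\le\epsilon\|u\|_2^2\|v\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $k$ large, $n_a=(2k+1)a^2+a$ and $D=k^4$. The differences $n_a-n_b$ with $a\ne b$ are distinct: the residue modulo $2k+1$ determines $a-b$, and then $a^2-b^2$ is determined. Choose the signs uniformly and independently, subject to the stated constraints. Each independent sign occurs in at most two matrix entries. The letter $C$ denotes absolute constants.

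For a random sign series $\sum_is_ih_i$ in a Hilbert space, call $\sigma^2=\sup_{\|\alpha\|=1}\sum_i|\langle\alpha,h_i\rangle|^2$ its weak variance. By concentration for convex Lipschitz functions \cite[Theorem~6.10]{BLM}, the norm of the series exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/8\sigma^2}$.

\emph{Step 1: a uniform estimate.} Let $B(u,v)$ be a Hilbert-valued sesquilinear form, on spaces of dimension at most $2D$, given by a random sign series. Suppose that, for some $L\ge1$,
\begin{equation}\label{eq:hyp}
\E\|B(u,v)\|^2\le2\|u\|_2^2\|v\|_2^2,\qquad \sigma^2(B(u,v))\le2L^2\|u\|_2^2\|v\|_\infty^2 .
\end{equation}
Then, with probability at least $1-1/D$, for all $m$ and all $u,v$ with at most $m$ nonzero entries,
\begin{equation}\label{eq:sparse}
\|B(u,v)\|\le CL\sqrt{\log D}\;\|u\|_2\sqrt m\,\|v\|_\infty .
\end{equation}
Indeed, it suffices to consider $(2D)^{2m}$ pairs of supports. On each, take $\frac14$-nets of the unit balls of the norms $\|u\|_2$ and $\sqrt m\|v\|_\infty$, each of size at most $9^{2m}$. The supremum of $\|B\|$ over these balls is at most twice its maximum over the nets. At net points $\sigma^2\le2L^2/m$, so a union bound proves \eqref{eq:sparse}.

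Next we use a dyadic decomposition, in the spirit of \cite{BL}. Sort the entries of a unit vector by decreasing modulus and cut them into consecutive pieces of sizes $1,2,4,\dots$. The piece of nominal size $m$ has entries of modulus at most $m^{-1/2}$. Suppose that \eqref{eq:sparse} holds, and also holds with the roles of $u$ and $v$ exchanged. In each pair of pieces, use the sup norm for the one of larger nominal size. Summing over the $O(\log^2D)$ pairs gives
\begin{equation}\label{eq:full}
\|B(u,v)\|\le CL(\log D)^{5/2}\|u\|_2\|v\|_2\qquad\text{for all }u,v .
\end{equation}

\emph{Step 2: one shift.} Let $B(u,v)=(\langle u,P_av\rangle)_{a\ge1}$, with $u\in\C^{2D}$. Since the $n_a$ are distinct, \eqref{eq:hyp} holds with $L=1$ in both orders. So, with probability at least $1-2/D$, this form has norm at most $L_0=C(\log D)^{5/2}$. Equivalently,
\begin{equation}\label{eq:linear}
\Big\|\sum_{a\ge1}c_aP_a\Big\|_{\rm op}\le L_0\|c\|_2\qquad\text{for all }c .
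\end{equation}

\emph{Step 3: two shifts.} Let $I,J$ be disjoint nonempty subsets of $\{1,\dots,k\}$, and set
\[
B_{I,J}(u,v)=(\langle P_au,P_bv\rangle)_{a\in I,b\in J}.
\]
Condition on the signs indexed by $I$. Let $L_I$ be the best constant in \eqref{eq:linear} for $c$ supported on $I$. Since the differences are distinct,
\[
\E\|B_{I,J}(u,v)\|^2\le2\sum_{a\ne b}\sum_x|u(x+n_b-n_a)|^2|v(x)|^2\le2\|u\|_2^2\|v\|_2^2 .
\]
The weak variance is at most
\[
2\|v\|_\infty^2\sup_{\|\alpha\|_2=1}\sum_{b\in J}\Big\|\sum_{a\in I}\alpha_{ab}P_au\Big\|_2^2\le2L_I^2\|u\|_2^2\|v\|_\infty^2 .
\]
Thus \eqref{eq:sparse} holds for $B_{I,J}$ with $L=L_I$, with probability at least $1-1/D$. The exchanged estimate is the one for $B_{J,I}$. On the event \eqref{eq:linear} we have $L_I,L_J\le L_0$, so \eqref{eq:full} bounds the norm of $B_{I,J}$ by $C(\log D)^5$.

Splitting the indices according to each binary digit covers all pairs $a\ne b$ in $\{1,\dots,k\}$ by $O(\log k)$ rectangles $I\times J$. With positive probability all the above events hold together. The terms of \eqref{eq:shifts} with $a=0$ or $b=0$ are controlled by Step 2. For unit $u,v$, the left side of \eqref{eq:shifts} is then at most
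\[
C(\log D)^{11}/k+C(\log D)^5/\sqrt k .
\]
This and $n_k/D$ both tend to zero as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Let $\B=\B_1\otimes\dots\otimes\B_N$, where $\B_l(\rho)=\sum_a\pi_aP_a\rho P_a^*$ comes from Lemma~\ref{lem:shifts} with parameters $\epsilon_l,k_l,D_l$. For a multi-index $I$, write $\pi_I$ and $P_I$ for the product weight and the tensor product isometry. Choose the $\epsilon_l\le1/100$ successively so that
\[
\epsilon_l\Big(\sum_I\sqrt{\pi_I}\Big)^2\le2^{-l},
\]
where $I$ ranges over the multi-indices of the first $l-1$ factors. Let $h_l=\log2+\frac12\log k_l$ be the entropy of the $l$th weight vector, and put $h=\sum_lh_l$.

\emph{One use.} Let $\Xi_l$ be the maximum of $\sum_{I,J}\sqrt{\pi_I\pi_J}\,|\Tr\rho P_I^*P_J|^2$ over states $\rho$ of the first $l$ factors, with $\Xi_0=1$. By convexity it is attained at a pure state $\psi=\sum_x\ket x\otimes\psi_x$, where $\psi_x$ lies in the last factor.

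The terms whose last indices agree contribute at most $\Xi_{l-1}$. For the others, fix the first $l-1$ indices $I,J$. The matrix $G=P_I^*P_J$ is a signed partial permutation. By \eqref{eq:shifts} and the triangle inequality,
\[
\Big(\sum_{a\ne b}\sqrt{\pi_a\pi_b}\,|\langle\psi,(G\otimes P_a^*P_b)\psi\rangle|^2\Big)^{1/2}
\le\sqrt{\epsilon_l}\sum_{x,y}|G_{xy}|\|\psi_x\|_2\|\psi_y\|_2\le\sqrt{\epsilon_l}.
\]
Hence $\Xi_l\le\Xi_{l-1}+2^{-l}$, and $\Xi_N\le2$.

For pure $\psi$, the output $\B(\psi)$ has the same entropy as the Gram matrix $\Gamma$ of the vectors $\sqrt{\pi_I}P_I\psi$, whose diagonal is $\pi$. Relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{Beigi}, so
\begin{equation}\label{eq:one}
h-S(\B(\psi))=D(\Gamma\|\pi)\le\log\Tr(\pi^{-1/2}\Gamma\pi^{-1/2}\Gamma)\le\log\Xi_N\le\log2 .
\end{equation}

\emph{Two uses.} In the $l$th factor, take $\Phi_l=D_l^{-1/2}\sum_x\ket x\ket{D_l-1-x}$. The symmetry of the signs gives
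\[
\langle(P_a\otimes P_0)\Phi_l,(P_0\otimes P_a)\Phi_l\rangle=1-n_a/D_l\ge0.99 .
\]
The equal mixture $\omega_a$ of these two vectors therefore has entropy less than $\frac12\log2$. The state $(\B_l\otimes\B_l)(\Phi_l)$ is a mixture of one pure state of weight $\frac14$, the $k_l$ states $\omega_a$ of weight $1/(2k_l)$, and $k_l^2$ pure states of weight $1/(4k_l^2)$. These weights have entropy $2h_l-\frac12\log2$. For $\Phi=\bigotimes_l\Phi_l$ we conclude that
\begin{equation}\label{eq:two}
S((\B\otimes\B)(\Phi))\le2h-\tfrac N4\log2 .
\end{equation}

\emph{From entropy to Holevo information.} We use a covariant version of Shor's classical control register \cite{Shor04}. Let $R=\prod_l(2D_l)$, and label the output basis of $\B$ by $0,\dots,R-1$ in mixed radix. The input basis is then a subset $\Lambda$ of these labels. No carries occur, so each $P_I$ adds a fixed integer to the label.

Put $d=R^2$. For $0\le c<R$, define isometries into $\C^d$ by $V_c\ket x=\ket{cR+x}$ for $x\in\Lambda$, and $J_c\ket y=\ket{c+y}$ for $0\le y<R$. With $Q=I-\sum_cV_cV_c^*$, let
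\[
\A(\rho)=\sum_cJ_c\B(V_c^*\rho V_c)J_c^*+\Tr(Q\rho)\,J_0\B(\ket0\bra0)J_0^* .
\]
This channel has Kraus operators that each change the energy by a fixed amount, so it is covariant. Its outputs lie on the lowest $2R$ levels. By \eqref{eq:one} and concavity they have entropy at least $h-\log2$. Thus
\[
\chi(\A)\le\log R-h+2\log2 .
\]

For two uses, send $(U_tV_c\otimes V_{c'})\Phi$, with $c,c'$ and $t\in\frac{2\pi}d\{0,\dots,d-1\}$ independent and uniform. Each output entropy obeys the bound \eqref{eq:two}. The average input is diagonal, and hence so is the average output. The latter is the law of $(c+y,c'+y')$ for a pair $(y,y')$ independent of $(c,c')$, so its entropy is at least $2\log R$. Therefore
\[
\chi(\A\otimes\A)\ge2\log R-2h+\tfrac N4\log2\ge2\chi(\A)+\big(\tfrac N4-4\big)\log2 .
\]
It remains to take $N$ large.
\end{proof}

\section{Strong additivity for transpose depolarizing channels}

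The channels satisfying $\A(U\rho U^*)=\bar U\A(\rho)U^{T}$ for all unitaries $U$ are
\[
\A_\gamma(\rho)=\frac{\Tr(\rho)I-\gamma\rho^T}{d-\gamma},\qquad-1\le\gamma\le1 .
\]
They have no erasure flag, so Theorem~\ref{thm:frame} does not apply. We can nevertheless follow the last step of Proposition~\ref{prop:frame}, and pay for the entropy defect by the Holevo quantity of a superposition ensemble for the partner.

\begin{theorem}\label{thm:transpose}
For $d\ge5$ and every $\gamma\in[-1,1]$, the channel $\A_\gamma$ is strongly additive. Its capacity is $\log d-s_\gamma$, where
\[
s_\gamma=\log(d-\gamma)-\frac{1-\gamma}{d-\gamma}\log(1-\gamma).
\]
\end{theorem}

\begin{proof}
Every pure input has output entropy $s_\gamma$ and the channel is unital, so $\chi(\A_\gamma)=\log d-s_\gamma$. For $\gamma\le0$ the channel is entanglement breaking \cite{FHMV}, hence strongly additive \cite{Shor02}. By continuity we may assume $0<\gamma<1$.

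We compare entropy with its Hessian, as in \cite{GR}. For $\omega>0$ let
\[
q_\omega(V)=\int_0^\infty\Tr V^*(\omega+s)^{-1}V(\omega+s)^{-1}\,ds .
\]
This form is decreasing and homogeneous of degree $-1$ in $\omega$. For Hermitian $V$ we have $\frac{d^2}{dx^2}S(\omega+xV)=-q_{\omega+xV}(V)$.

By covariance, let $\psi=\sum_j\sqrt{\lambda_j}\ket j\otimes f_j$ be a Schmidt decomposition. Put $G_{jk}=\sqrt{\lambda_j\lambda_k}\M(\ket{f_j}\bra{f_k})$ and $\sigma=\sum_jG_{jj}$, and restrict to the support of $\sigma$. Set
\[
\Sigma=I\otimes\sigma,\qquad F=\sum_{j,k}\ket k\bra j\otimes G_{jk},\qquad \Theta=\sum_{j\ne k}q_\sigma(G_{jk}).
\]
The joint output is $(\Sigma-\gamma F)/(d-\gamma)$. Since $0\le G_{jj}\le\sigma$, we have $q_\sigma(G_{jj})\le\lambda_j$, and so $q_\Sigma(F)\le1+\Theta$. Complete positivity of $\A_1$ gives $\Sigma-xF\ge(1-x)\Sigma$ for $0\le x<1$. By Taylor's formula,
\[
S(\Sigma-\gamma F)\ge(d-\gamma)S(\sigma)+\gamma-(1+\Theta)\int_0^\gamma\frac{\gamma-x}{1-x}\,dx .
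\]
The integral equals $\gamma+(1-\gamma)\log(1-\gamma)\le1$. After normalization,
\begin{equation}\label{eq:td1}
S((\A_\gamma\otimes\M)(\psi))\ge s_\gamma+S(\sigma)-\frac{\Theta}{d-1}.
\end{equation}

Let $f=\sum_j\sqrt{\lambda_j}\zeta_jf_j$, with independent uniform cube roots of unity $\zeta_j$. This ensemble has average $\rho_{A'}$. Put $V=\M(f)-\sigma$. Then $\E V=0$ and $\E q_\sigma(V)=\Theta$. The Cauchy--Schwarz inequality gives $\ket f\bra f\le d\rho_{A'}$, so $V\le(d-1)\sigma$. Hence
\begin{equation}\label{eq:td2}
S(\sigma)-\E S(\M(f))=\int_0^1(1-x)\,\E q_{\sigma+xV}(V)\,dx
\ge\Theta\int_0^1\frac{(1-x)\,dx}{1+(d-1)x}.
\end{equation}
The last integral is $(d\log d-d+1)/(d-1)^2$. It is at least $1/(d-1)$ when $d\log d\ge2(d-1)$, which holds for $d\ge5$. Now \eqref{eq:td1} and \eqref{eq:td2} give
\[
S((\A_\gamma\otimes\M)(\psi))\ge s_\gamma+\E S(\M(f)).
\]
Lemma~\ref{lem:criterion} applies with $\delta=0$ and the ensemble $\{\lambda_j,\ket j\}$ on $A$.
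\end{proof}

\section{Discussions}

We have not optimized the threshold $1/5$ in Theorem~\ref{thm:frame}, and we know of no counterexample at any $\eta$. The obstruction in our proof is the last term of \eqref{eq:loss}, which the erased branch pays for. Without loss, Theorem~\ref{thm:gap} still limits the advantage of a fully covariant channel to one bit. The main open problem is whether this bit can be removed, either for full unitary covariance or whenever $g=1$. The dimensions $d=3,4$ in Theorem~\ref{thm:transpose} are the smallest test cases.

Theorems~\ref{thm:gap} and~\ref{thm:ladder} show that, for nondegenerate Hamiltonians, a large advantage requires many coinciding energy gaps, and that it can then occur. Our construction needs a very large dimension. We do not know whether the largest advantage grows like $\log g$, or for which $g$ additivity first fails.

\end{document}
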